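# On the Line Search Accuracy Required by Wei–Yao–Liu Conjugate Gradient Methods for Vector Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In scalar optimization, the Wei–Yao–Liu (WYL) conjugate gradient method and its Hestenes–Stiefel and Liu–Storey types (WHS and WLS) generate descent directions once the strong Wolfe parameter $\sigma$ is below an absolute constant. Their extensions to vector optimization are known to converge when descent or sufficient descent is assumed. We ask which $\sigma$ guarantee descent when the objectives are strongly convex with Lipschitz gradients and condition number $\kappa$. Over this class, WHS has the guarantee exactly when $\kappa\sigma(1+\sigma)\le1$, and WLS exactly when $\sigma+\kappa\sigma(1+\sigma)\le1$. Both bounds are sharp with three objectives. For WYL, no $\sigma$ suffices in general. We give one fixed problem, with three strongly convex quadratic objectives in four variables, on which WYL can break down for every $\sigma>0$. Three objectives are needed: every problem in the class with two twice continuously differentiable objectives admits a $\sigma$ that works for all starting points. Within the class, every infinite run that keeps descent converges R-linearly to a Pareto-optimal point.

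**Keywords:** Conjugate gradient method; Descent property; Strong Wolfe conditions; Vector optimization

**MSC:** 90C29; 90C52; 90C25; 65K05

## 1. Introduction

Conjugate gradient (CG) methods were extended to vector optimization problems (VOPs) by Lucambio Pérez and Prudente [10], and many conjugate parameters have since been studied in this setting. A recurring difficulty is that the search direction may fail to be a descent direction, in which case the next line search is undefined.

The scalar theory of this issue is well developed. Under the strong Wolfe conditions with parameter $\sigma$, the Fletcher–Reeves (FR) method has sufficient descent if $\sigma<1/2$ [1]. An example of Dai shows that the Polak–Ribière–Polyak (PRP) method can lose descent on strongly convex functions even for small $\sigma$; see [7]. The Wei–Yao–Liu (WYL) modification of PRP [13] removes this defect, since it has sufficient descent if $\sigma<1/4$ [8]. Its Hestenes–Stiefel and Liu–Storey types, WHS and WLS, have sufficient descent if $\sigma<1/3$ and $\sigma<1/2$, respectively [15].

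We consider the problem

$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and the order $\preccurlyeq_Q$ comes from a closed, convex, pointed cone $Q$ with nonempty interior. Yahaya, Kumam, Salisu and Timothy [14] extended WYL, WHS and WLS to (1.1). They state, without an example, that these methods lose the descent property. Their convergence theorems assume descent or sufficient descent, to be supplied by a sufficiently accurate line search. This suggests our question: *for a well-behaved problem, how small must $\sigma$ be for descent to be automatic?*

Loss of descent has been observed for other vector methods, such as the Hager–Zhang method [6]. It is usually avoided by changing the direction or the line search [2, 5, 6, 9]. The closest work is [11], where FR is shown to lose descent with $\sigma=0.1$ on a pair of strongly convex quadratics. That paper traces the failure to the lack of an upper bound on the ratio $r_k$ defined in (3.2) below. An example for one tolerance does not decide whether a smaller tolerance would work on the same problem, or how that tolerance depends on the problem.

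We answer these questions for the WYL class on strongly convex problems with Lipschitz gradients and condition number $\kappa$.

- For WHS and WLS we find the exact largest $\sigma$ that works for all such problems. Both values are asymptotic to $1/\kappa$ (Theorems 3.3 and 4.1).
- For WYL we construct a single problem with three quadratic objectives on which no $\sigma>0$ works (Theorem 4.3).
- Such an example is impossible if $\kappa<3$ (Theorem 3.4), or if there are only two objectives and they are of class $C^2$ (Theorem 3.5).
- Descent is the only obstacle: it implies R-linear convergence of the iterates (Theorem 3.6).

Section 2 fixes the notation. Section 3 contains the descent and convergence results, and Section 4 constructs the problems on which descent is lost. Section 5 concludes.

## 2. Preliminaries

Let $C$ be a compact set of unit vectors whose convex conic hull is the positive polar cone $Q^*$. Fix $e\in Q$ with $0<\langle p,e\rangle\le1$ for all $p\in C$. In multiobjective optimization (MOO), $Q=\mathbb R^m_+$, $F=(f_1,\dots,f_m)$, $C$ is the canonical basis and $e=(1,\dots,1)$. A point $\bar z$ is *Pareto-optimal* if $F(z)\preccurlyeq_QF(\bar z)$ implies $F(z)=F(\bar z)$.

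Write $F_p=\langle p,F\rangle$ and

$$\phi(z,d)=\max_{p\in C}\langle\nabla F_p(z),d\rangle,\qquad u(z)=\operatorname*{argmin}_d\Big\{\phi(z,d)+\tfrac12\|d\|^2\Big\}.$$

**Lemma 2.1.** [3, 4] *The following statements hold.*

*(a) The maps $\phi$ and $u$ are continuous, and $\phi(z,\cdot)$ is sublinear.*

*(b) The vector $-u(z)$ is the least-norm element of $\{\nabla F_p(z):p\in\operatorname{conv}C\}$. Moreover, $\phi(z,u(z))=-\|u(z)\|^2$ and $\phi(z,d)\ge-\langle u(z),d\rangle$ for all $d$.*

*(c) In MOO, if $u(z)=-\sum_ip_i\nabla f_i(z)$ with $p\in\operatorname{conv}C$, then $\langle\nabla f_i(z),u(z)\rangle=-\|u(z)\|^2$ whenever $p_i>0$.*

**Definition 2.2.** [10] A vector $d$ is a *descent direction* at $z$ if $\phi(z,d)<0$. It satisfies the *sufficient descent condition* (SDC) with constant $c>0$ if $\phi(z,d)\le-c\|u(z)\|^2$. Given $0<\rho<\sigma<1$, a step $\alpha>0$ along a descent direction satisfies the *strong Wolfe conditions* if

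$$F(z+\alpha d)\preccurlyeq_QF(z)+\rho\alpha\phi(z,d)e,\qquad|\phi(z+\alpha d,d)|\le\sigma|\phi(z,d)|. \tag{2.1}$$

The step is *exact* if $\phi(z+\alpha d,d)=0$.

**Lemma 2.3.** *In MOO with quadratic objectives, a step $\alpha>0$ along a descent direction satisfies (2.1) if*

$$0\le\phi(z+\alpha d,d)\le\min\{\sigma,1-2\rho\}\,|\phi(z,d)|.$$

*Proof.* The trapezoidal rule is exact for the derivative of a quadratic. Hence $f_i(z+\alpha d)-f_i(z)\le\frac\alpha2\big(\phi(z,d)+\phi(z+\alpha d,d)\big)\le\rho\alpha\phi(z,d)$. ∎

## 3. Algorithm and Its Descent Analysis

The following assumption is in force throughout this section.

**Assumption 3.1.** For every $p\in C$, the function $F_p$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.

The same properties then hold for all $p\in\operatorname{conv}C$. We write $u_k=u(z_k)$ and $s_k=z_{k+1}-z_k$.

**Algorithm 1** [14]**:**

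**Step 0:** Choose $z_1\in\mathbb R^n$ and set $k=1$.

**Step 1:** If $u_k=0$, stop. Otherwise set $d_1=u_1$, or $d_k=u_k+\beta_kd_{k-1}$ if $k\ge2$.

**Step 2:** If $d_k$ is not a descent direction, the method *breaks down*. Otherwise choose $\alpha_k$ satisfying (2.1).

**Step 3:** Set $z_{k+1}=z_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

As in [14, Remark 3.3], the methods restart according to the rule

$$\beta_k=0\quad\text{if }\phi(z_{k-1},u_k)\le0. \tag{3.1}$$

Otherwise, $\beta_k$ is the quantity $\|u_k\|^2+\frac{\|u_k\|}{\|u_{k-1}\|}\phi(z_{k-1},u_k)$ divided by

- $\|u_{k-1}\|^2$ for WYL,
- $\phi(z_k,d_{k-1})-\phi(z_{k-1},d_{k-1})$ for WHS,
- $-\phi(z_{k-1},d_{k-1})$ for WLS.

We call $\sigma$ *safe* for a method on a problem if no breakdown occurs for any $\rho\in(0,\sigma)$, any starting point and any steps satisfying (2.1).

We use the ratios

$$r_k=\frac{-\phi(z_k,d_k)}{\|u_k\|^2},\qquad a_k=\frac{\|d_k\|}{\|u_k\|},\qquad b_k=\frac{\|u_k\|}{\|u_{k-1}\|}, \tag{3.2}$$

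$$q_k=\frac{\phi(z_k,d_{k-1})}{|\phi(z_{k-1},d_{k-1})|},\qquad\tau_k=\frac{\phi(z_{k-1},u_k)}{\|u_{k-1}\|\|u_k\|}.$$

Here $r_1=a_1=1$ and $|q_k|\le\sigma$, and Lemma 2.1(b) gives $r_k\le a_k$. When $\tau_k>0$, the parameters are

$$\beta_k^{WYL}=(1+\tau_k)b_k^2,\qquad\beta_k^{WHS}=\frac{\beta_k^{WYL}}{(1+q_k)r_{k-1}},\qquad\beta_k^{WLS}=\frac{\beta_k^{WYL}}{r_{k-1}}.$$

By sublinearity, $r_k\ge1$ if $\tau_k\le0$ or $q_k\le0$. In the remaining case,

$$r_k\ge\begin{cases}1-(1+\tau_k)q_kr_{k-1}&\text{for WYL},\\ (1-\tau_kq_k)/(1+q_k)&\text{for WHS},\\ 1-(1+\tau_k)q_k&\text{for WLS}.\end{cases} \tag{3.3}$$

In the scalar case $\tau_k\le1$. The next lemma replaces this bound.

**Lemma 3.2.** *Suppose that $d_{k-1}$ is a descent direction, $\alpha_{k-1}$ satisfies (2.1) and $u_k\neq0$. Then*

*(a) $\mu\|s_{k-1}\|\le(1+\sigma)\|u_{k-1}\|\,r_{k-1}/a_{k-1}\le(1+\sigma)\|u_{k-1}\|$;*

*(b) $\tau_k\le L\|s_{k-1}\|/\|u_{k-1}\|-b_k<\kappa(1+\sigma)$.*

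*Proof.* Let $p\in C$ attain $\phi(z_{k-1},d_{k-1})$. By (2.1) and strong convexity,

$$\sigma|\phi(z_{k-1},d_{k-1})|\ge\langle\nabla F_p(z_k),d_{k-1}\rangle\ge\phi(z_{k-1},d_{k-1})+\mu\|s_{k-1}\|\|d_{k-1}\|,$$

which gives (a). Lipschitz continuity gives $\phi(z_{k-1},u_k)\le-\|u_k\|^2+L\|s_{k-1}\|\|u_k\|$, and (b) follows from (a). ∎

**Theorem 3.3.** *Let Assumption 3.1 hold.*

*(a) If $\kappa\sigma(1+\sigma)\le1$, then $\sigma$ is safe for WHS, and $r_k>\big(1-\kappa\sigma(1+\sigma)\big)/(1+\sigma)$ for all $k$.*

*(b) If $\sigma+\kappa\sigma(1+\sigma)\le1$, then $\sigma$ is safe for WLS, and $r_k>1-\sigma-\kappa\sigma(1+\sigma)$ for all $k$.*

*Proof.* Use induction on $k$, inserting $q_k\le\sigma$ and Lemma 3.2(b) into (3.3). ∎

For WYL, the bound (3.3) also involves $r_{k-1}$, so the growth of the directions must be controlled. Put $\Gamma=1+2\kappa\ge3$. Under the hypotheses of Lemma 3.2 we have $1+\tau_k<\Gamma$, and hence WYL satisfies

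$$|\beta_k\phi(z_k,d_{k-1})|\le\sigma\Gamma r_{k-1}\|u_k\|^2,\qquad a_k\le1+\Gamma b_ka_{k-1},\qquad a_k\le1+\Gamma^2r_{k-1}. \tag{3.4}$$

For the last inequality, note that $\beta_k>0$ implies $\tau_k>0$, and then $b_k<2\kappa r_{k-1}/a_{k-1}$ by Lemma 3.2.

**Theorem 3.4.** *Let Assumption 3.1 hold with $\kappa<3$. There is $\sigma_0>0$, depending only on $\kappa$, such that every $\sigma\le\sigma_0$ is safe for WYL and the SDC holds with $c=1/2$.*

*Proof.* The map $z\mapsto\nabla F_p(z)-\frac{L+\mu}2z$ is $\frac{L-\mu}2$-Lipschitz; this is a rearrangement of [12, Theorem 2.1.12]. Thus

$$\phi(z_{k-1},u_k)\le-\|u_k\|^2-\tfrac{L+\mu}2\langle s_{k-1},u_k\rangle+\tfrac{L-\mu}2\|s_{k-1}\|\|u_k\|.$$

Lemma 2.1(b) and (2.1) give $-\langle s_{k-1},u_k\rangle\le\alpha_{k-1}\phi(z_k,d_{k-1})\le\sigma\|s_{k-1}\|\|u_{k-1}\|$. Apply Lemma 3.2(a) and maximize over $b_k$ to obtain

$$(1+\tau_k)b_k\le\gamma:=\tfrac14\Big(1+\tfrac{(\kappa-1)(1+\sigma)}2\Big)^2+\tfrac{(\kappa+1)\sigma(1+\sigma)}2 .$$

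As $\sigma\to0$, we have $\gamma\to(\kappa+1)^2/16<1$. Choose $\sigma_0$ so that $2\sigma\Gamma\le1-\gamma$ for all $\sigma\le\sigma_0$. Since $a_k\le1+\gamma a_{k-1}$, induction with (3.4) gives $1/2\le r_k\le a_k\le1/(1-\gamma)$. ∎

Next we allow any condition number, but only two objectives.

**Theorem 3.5.** *Consider MOO with two objectives of class $C^2$ that satisfy Assumption 3.1. There is $\sigma_0>0$, depending only on the problem, such that every $\sigma\le\sigma_0$ is safe for WYL and the SDC holds with $c=1/2$. For quadratic objectives one may take $\sigma_0=\frac12(1+2\kappa)^{-17}$.*

*Proof.* Let $R\ge\Gamma^{16}$, to be fixed below, and let $\sigma\le\sigma_0:=1/(2\Gamma R)$. We prove by induction that $r_k\ge1/2$ and $a_k\le R$. Suppose that these bounds hold up to index $k$. Then $r_{k+1}\ge1/2$ by (3.4). Assume, for a contradiction, that $a_{k+1}>R$.

Two applications of the last inequality in (3.4) give $r_k>R/\Gamma^3$ and $r_{k-1}>R/\Gamma^6$. In particular, $k\ge3$. For $l\in\{k-1,k\}$ we therefore have

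$$\beta_l>0,\qquad r_l-\tfrac12>R/\Gamma^7\ge\Gamma^9,\qquad b_l\ge\frac{a_l-1}{\Gamma R}>\Gamma^{-8}. \tag{3.5}$$

Fix such an $l$. Let the objective $f_j$ attain $\phi(z_l,d_{l-1})$, and let $f_i$ be the other objective. By (3.4),

$$\langle\nabla f_j(z_l),u_l\rangle=\langle\nabla f_j(z_l),d_l\rangle-\beta_l\phi(z_l,d_{l-1})\le-(r_l-\tfrac12)\|u_l\|^2. \tag{3.6}$$

Lemma 2.1(c) then forces $u_l=-\nabla f_i(z_l)$. Also, (3.5), (3.6) and Lemma 3.2(a) yield

$$\langle\nabla f_j(z_{l-1}),u_l\rangle\le-\big((r_l-\tfrac12)b_l-2\kappa\big)\|u_{l-1}\|\|u_l\|<-\|u_{l-1}\|\|u_l\|. \tag{3.7}$$

Since $\beta_l>0$, we have $\phi(z_{l-1},u_l)>0$. By (3.7), this maximum is attained by $f_i$, so

$$\langle\nabla f_i(z_{l-1}),\nabla f_i(z_l)\rangle<0. \tag{3.8}$$

For $l=k$, (3.7) also shows that $\|\nabla f_j(z_{k-1})\|>\|u_{k-1}\|$. Hence the index $i$ is the same for $l=k-1$ and $l=k$.

Put $g=\nabla f_i(z_{k-1})=-u_{k-1}$. Let $H'$ and $H$ be the mean Hessians of $f_i$ on the segments $[z_{k-2},z_{k-1}]$ and $[z_{k-1},z_k]$. The two instances of (3.8) read

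$$\langle H's_{k-2},g\rangle>\|g\|^2,\qquad\langle Hs_{k-1},g\rangle<-\|g\|^2. \tag{3.9}$$

By Lemma 3.2(a) and (3.5), both segments have length at most $2\Gamma^8\|g\|/\mu$.

We now choose $R$ so that necessarily

$$\|H-H'\|\le\mu/(2\Gamma^8). \tag{3.10}$$

For quadratics $H=H'$, and $R=\Gamma^{16}$ will do. In general, let $z^1,z^2$ be the minimizers of $f_1,f_2$. Then $\|z_{k-1}-z^i\|\le\|g\|/\mu$, and (3.6) gives

$$(R/\Gamma^7)\|g\|\le\|\nabla f_j(z_{k-1})\|\le\kappa\|g\|+L\|z^1-z^2\|.$$

So both segments lie in a ball about $z^i$ whose radius depends only on $R$ and the problem, and tends to zero as $R\to\infty$. Continuity of the Hessians at $z^1$ and $z^2$ gives (3.10) for large $R$.

From (3.9) and (3.10) we get $\langle Hd_{k-2},g\rangle>0$. Since $d_{k-1}=-g+\beta_{k-1}d_{k-2}$, it follows that $\langle Hs_{k-1},g\rangle\ge-\alpha_{k-1}L\|g\|^2$. But Lemma 3.2(a) gives $\alpha_{k-1}\le2/(\mu a_{k-1})<1/L$. This contradicts (3.9). ∎

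The last result of this section uses nothing about $\beta_k$ except the restart rule. It therefore also covers the modified methods WHS\* and WLS\* of [14].

**Theorem 3.6.** *Let Assumption 3.1 hold, and let Algorithm 1 generate an infinite sequence with parameters obeying (3.1). Then $z_k$ converges R-linearly to a Pareto-optimal point, and $\|u_k\|\to0$ R-linearly.*

*Proof.* Put $\delta_k=\alpha_k|\phi(z_k,d_k)|$. Lemma 3.2(a) gives $\delta_k\ge\mu\|s_k\|^2/2$.

Let $k\ge2$. If $\beta_k\ne0$, then $\|u_k\|<L\|s_{k-1}\|$ by Lemma 3.2(b), so $\|u_k\|^2\le2\kappa L\delta_{k-1}$. If $\beta_k=0$, then (2.1) gives $\alpha_k\ge(1-\sigma)/L$, so $\|u_k\|^2\le L\delta_k/(1-\sigma)$. In both cases,

$$\|u_k\|^2\le\frac{2\kappa L}{1-\sigma}(\delta_{k-1}+\delta_k). \tag{3.11}$$

Let $e_0=\min_{p\in C}\langle p,e\rangle>0$ and $\Sigma_k=\sum_{j\ge k}\delta_j$. Choose $p\in\operatorname{conv}C$ with $u_k=-\nabla F_p(z_k)$. Summing the first condition in (2.1) and using strong convexity, we obtain

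$$\rho e_0\Sigma_k\le F_p(z_k)-\min F_p\le\|u_k\|^2/(2\mu).$$

With (3.11), this gives $\Sigma_{k+1}\le c_0(\Sigma_{k-1}-\Sigma_{k+1})$, where $c_0=\kappa^2/(\rho e_0(1-\sigma))$. Thus $\Sigma_{k+1}\le\frac{c_0}{1+c_0}\Sigma_{k-1}$. Consequently $\|s_k\|$ and $\|u_k\|$ tend to zero R-linearly, and $z_k$ converges R-linearly to some $\bar z$ with $u(\bar z)=0$. By Lemma 2.1(b), $\bar z$ is the unique minimizer of some $F_p$ with $p\in Q^*$, so it is Pareto-optimal. ∎

## 4. Problems on Which Descent Is Lost

All problems in this section are multiobjective and have strongly convex quadratic objectives.

### 4.1. Sharpness for WHS and WLS

**Theorem 4.1.** *Let $\kappa\ge1$, $0<\rho<\sigma<1$ and $\rho\le1/6$. If $\kappa\sigma(1+\sigma)>1$, there are three quadratics on $\mathbb R^2$, satisfying Assumption 3.1 with $\mu=1$ and $L=\kappa$, on which WHS can break down at $k=2$. The same holds for WLS if $\sigma+\kappa\sigma(1+\sigma)>1$.*

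*Hence the largest tolerances that are safe on all problems with condition number $\kappa$ are*

$$\sigma_{WHS}=\frac{\sqrt{1+4/\kappa}-1}2,\qquad\sigma_{WLS}=\frac{\sqrt{\kappa^2+6\kappa+1}-\kappa-1}{2\kappa}.$$

*Proof.* Both thresholds are below $2/3$. Choose $q\le\min\{\sigma,2/3\}$ above the relevant threshold. Take $0<\vartheta<\pi/2$ and $0<b<q\cos\vartheta$, and put

$$g_1=(q,0),\qquad g_2=b(\cos\vartheta,-\sin\vartheta),\qquad g_3=\Big(q,\frac{q\cos\vartheta-b}{\sin\vartheta}\Big).$$

With $z_2=(1+q,0)$ and $(\mu_1,\mu_2,\mu_3)=(1,\kappa,1)$, define

$$f_i(z)=\langle g_i,z-z_2\rangle+\tfrac{\mu_i}2\|z-z_2\|^2.$$

At $z_1=0$ we have $\nabla f_1=(-1,0)$, and the other two gradients have first coordinate at most $-1$. Thus $d_1=u_1=(1,0)$ and $\phi(z_1,d_1)=-1$. The step $\alpha_1=1+q$ leads to $z_2$, where $\phi(z_2,d_1)=q$. It satisfies (2.1) by Lemma 2.3.

Since $\langle g_1,g_2\rangle>b^2=\|g_2\|^2=\langle g_3,g_2\rangle$, we have $u_2=-g_2$. Using the objective $f_2$, we find

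$$\tau_2\ge\kappa(1+q)\cos\vartheta-b.$$

Finally, $\langle\nabla f_3(z_2),d_2\rangle=-b^2+\beta_2q$. This equals $b^2(\tau_2q-1)/(1+q)$ for WHS and $b^2\big((1+\tau_2)q-1\big)$ for WLS. By the choice of $q$, the relevant quantity is positive when $\vartheta$ and $b$ are small. The last assertion now follows from Theorem 3.3. ∎

**Remark 4.2.** The experiments in [14] use $\sigma=0.1$ and $\rho=10^{-4}$. This tolerance is safe on the whole class exactly for $\kappa\le100/11$ with WHS, and for $\kappa\le90/11$ with WLS. For instance, $\kappa=10$, $q=0.1$, $\cos\vartheta=0.96$ and $b=0.026$ give $\tau_2=10.534$, and all three methods break down at $k=2$.

The leading term $1/\kappa$ is already sharp with two objectives in one variable. Take $\vartheta=0$ and $b=q$, and drop $f_3$ and the second coordinate. Then $\tau_2=\kappa(1+q)-q$, and all three methods break down if $q\tau_2>1$.

### 4.2. A problem with no safe tolerance for WYL

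Let $z=(x,y,w)\in\mathbb R^2\times\mathbb R\times\mathbb R$. For $\varepsilon>0$, set

$$K=\varepsilon^{-3},\qquad\ell=1+2\varepsilon^3,\qquad A=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad B=\frac15\begin{pmatrix}9&9\\9&10\end{pmatrix},$$

and define

$$f_1=\tfrac12\langle Ax,x\rangle+\tfrac\ell2y^2+w^2,\qquad f_2=2f_1+y,\qquad f_3=\tfrac K2\langle Bx,x\rangle+y^2+w^2+w. \tag{4.1}$$

These are strongly convex quadratics.

**Theorem 4.3.** *There is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$, problem (4.1) has the following property. For all $0<\rho<\sigma<1$ with $\rho<1/2$, there is a run of WYL that breaks down, in which every step satisfies (2.1) and every step except the last is exact. In particular, no $\sigma>0$ is safe for WYL on this problem.*

The three objectives have separate roles. The first determines the leading part of $u_k$. The second stops each line search just before the minimum of the first. The third makes $\tau_k$ large. Together they keep the method from restarting while $r_k$ grows, and a small overshoot then causes breakdown.

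We first identify the limit of the problem near the origin. Let $S_h(x,y,w)=(hx,h^2y,h^2w)$. For $d=(v,\eta,\zeta)$, define $\bar\phi=\max\{\bar\phi_1,\bar\phi_2,\bar\phi_3\}$, where

$$\bar\phi_1(z,d)=\langle Ax,v\rangle,\qquad\bar\phi_2(z,d)=2\langle Ax,v\rangle+\eta,\qquad\bar\phi_3(z,d)=K\langle Bx,v\rangle+\zeta.$$

With $c(x)=K\langle Bx,Ax\rangle-\|Ax\|^2$, define also

$$\bar u(z)=\big(-Ax,\ \min\{-\ell y,\|Ax\|^2\},\ \min\{-2w,c(x)\}\big).$$

**Lemma 4.4.** *Fix $\varepsilon$. As $h\downarrow0$, uniformly on bounded sets,*

$$h^{-2}\phi(S_hz,S_hd)\to\bar\phi(z,d),\qquad S_h^{-1}u(S_hz)\to\bar u(z),\qquad h^{-1}\|u(S_hz)\|\to\|Ax\|.$$

*Proof.* The first limit is immediate from (4.1). Evaluate all gradients at $S_hz$, and write $u=(u^x,u^y,u^w)=-\sum_ip_i\nabla f_i$ as in Lemma 2.1. We have $\|u\|\le\|\nabla f_1\|=O(h)$. Also $u^y=-p_2+O(h^2)$ and $\langle\nabla f_2,u\rangle=u^y+O(h^2)$. Lemma 2.1(c) therefore gives $p_2=O(h^2)$, and likewise $p_3=O(h^2)$. Consequently,

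$$u^x=-hAx+O(h^3),\qquad p_2=-h^2\ell y-u^y+O(h^4),\qquad p_3=-2h^2w-u^w+O(h^4),$$

and $\|u\|^2=h^2\|Ax\|^2+O(h^4)$. The slacks $\pi_i=-\|u\|^2-\langle\nabla f_i,u\rangle\ge0$ are

$$\pi_2=h^2\|Ax\|^2-u^y+O(h^4),\qquad\pi_3=h^2c(x)-u^w+O(h^4).$$

The relations $\min\{p_i,\pi_i\}=0$ for $i=2,3$ give the result. ∎

The next lemma provides arbitrarily long runs in the limit. It is essential that $\varepsilon_0$ does not depend on their length.

**Lemma 4.5.** *There is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$ and $N\ge3$, there are $x_k,v_k\in\mathbb R^2$, $y_k,\eta_k\in\mathbb R$ and $\alpha_k,\beta_k>0$ with the following properties.*

*(a) For $1\le k\le N$, we have $v_k\ne0$,*

$$(x_{k+1},y_{k+1})=(x_k,y_k)+\alpha_k(v_k,\eta_k),\qquad\eta_k=-2\langle Ax_{k+1},v_k\rangle\ge0.$$

*(b) We have $(v_1,\eta_1)=-(Ax_1,\ell y_1)$ and, for $2\le k\le N$,*

$$(v_k,\eta_k)=-(Ax_k,\ell y_k)+\beta_k(v_{k-1},\eta_{k-1}).$$

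*(c) For $2\le k\le N$, the numbers $y_k$, $\langle Ax_{k-1},Ax_k\rangle$ and*

$$\psi_k:=K\alpha_{k-1}\langle Bv_{k-1},Ax_k\rangle-\|Ax_k\|^2$$

*are positive, and*

$$\beta_k=\frac{\|Ax_k\|^2}{\|Ax_{k-1}\|^2}+\frac{\|Ax_k\|\,\psi_k}{\|Ax_{k-1}\|^3}. \tag{4.2}$$

*(d) We have $\alpha_1>1/2$, $\eta_1\le\|Ax_1\|^2$, $\alpha_N\le2^{2-N}$ and $x_{N+1}=0$.*

*Proof.* We build candidate sequences from finitely many unknowns, and solve the remaining equations by Brouwer's fixed point theorem.

*Step 1: The unknowns.* Let $\theta=(\xi,\lambda_1,\omega_1,\alpha_2)$ be near $\theta^0=(3,1,1,\frac12)$. Put $x_2=(\xi,-2)$ and

$$\nu=\|Ax_2\|=\sqrt{\xi^2+16},\qquad\chi=-\langle Bx_2,Ax_2\rangle=\frac{1-9(\xi-3)^2}5,\qquad Y=\frac{2\xi^2(2-\lambda_1)}{\lambda_1}.$$

At $\theta^0$ these equal $5$, $1/5$ and $18$. Define

$$\Phi(\theta)=\left(\xi\Big(1+\frac{\omega_1}{\lambda_1}-\frac1{\alpha_2}\Big),\ \ \frac2{\alpha_2}-4,\ \ \frac{\xi^2+8}{2\alpha_2(\xi^2/\lambda_1+8)}-1,\ \ \frac{9\nu\lambda_1^2(4-\xi)}{5\omega_1\xi^2}-1\right).$$

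Then $\Phi(\theta^0)=0$, and $\Phi'(\theta^0)$ is nonsingular. Indeed, for a vector in its kernel, the second, third and first components of $\Phi$ successively force the $\alpha_2$-, $\lambda_1$- and $\omega_1$-entries to vanish. The fourth component has $\xi$-derivative $\frac3{25}-1-\frac23\ne0$, so the $\xi$-entry vanishes too.

Fix a closed ball $V$ about $\theta^0$ that $\Phi$ maps homeomorphically onto a neighborhood of $0$. Take it so small that $\xi$, $4-\xi$, $\lambda_1$, $\omega_1$, $\alpha_2$, $\chi$ and $Y$ stay within 10% of their values at $\theta^0$.

Put $M=200$. The unknowns are $\theta\in V$ and $(\lambda_k,\omega_k)\in[1/M,M]^2$ for $2\le k\le N-1$. Set

$$\alpha_1=1-\varepsilon^3\lambda_1,\qquad\beta_2=\varepsilon^3\omega_1,\qquad\alpha_{k+1}=\varepsilon^2\lambda_k\alpha_k,\qquad\beta_{k+1}=\omega_k/\varepsilon\quad(2\le k\le N-1).$$

Below, $\varepsilon$ is small, and every $O(\cdot)$ is uniform in $k$, $N$ and the unknowns. Note that $\alpha_k\le(M\varepsilon^2)^{k-2}$ for $k\ge2$.

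*Step 2: The candidate sequences.* Define diagonal matrices backwards by $D_N=I$ and

$$E_k=D_{k+1}(I-\alpha_{k+1}AD_{k+1})^{-1},\qquad D_k=I+\varepsilon\lambda_k\omega_kE_k\qquad(k=N-1,\dots,2).$$

Backward induction shows that the diagonal entries of $D_k$ lie in $[1,2]$ and differ by at most $\alpha_{k+1}$. Indeed, the induction hypothesis gives $E_k=D_{k+1}+O(\alpha_{k+1})$. So the entries of $E_k$ are positive, bounded and differ by $O(\alpha_{k+1})$, and multiplication by $\varepsilon\lambda_k\omega_k$ restores both bounds. In particular, $D_k$ and $E_k$ are $I+O(\varepsilon)$.

For $2\le k\le N$, set

$$v_k=-\alpha_k^{-1}D_k^{-1}x_k,\qquad x_{k+1}=x_k+\alpha_kv_k.$$

Then $x_{N+1}=0$. For $2\le k\le N-1$, we have $x_{k+1}=-(D_k-I)\alpha_kv_k=-\alpha_{k+1}\beta_{k+1}E_kv_k$. Therefore

$$v_{k+1}+Ax_{k+1}=-\alpha_{k+1}^{-1}E_k^{-1}x_{k+1}=\beta_{k+1}v_k. \tag{4.3}$$

We also have $x_{k+1}=\varepsilon\lambda_k\omega_kE_kD_k^{-1}x_k$. The ratio of the two diagonal entries of $E_kD_k^{-1}$ is $1+O(\alpha_{k+1})$, and $\sum_{k\ge3}\alpha_k=O(\varepsilon^2)$. Let $t_k>0$ be the first coordinate of $x_k$ divided by $\xi$. It follows that

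$$x_k=t_k(x_2+O(\varepsilon)),\qquad\alpha_kv_k=-t_k(x_2+O(\varepsilon)),\qquad\frac{t_{k+1}}{t_k}=\varepsilon\lambda_k\omega_k(1+O(\varepsilon)). \tag{4.4}$$

Here $t_2=1$, the first two relations hold for $2\le k\le N$, and the third holds for $2\le k\le N-1$.

For the first step, set

$$x_1=(I-\alpha_1A)^{-1}x_2=\Big(\frac{K\xi}{\lambda_1},\ \frac2{1-2\varepsilon^3\lambda_1}\Big),\qquad v_1=-Ax_1. \tag{4.5}$$

Finally, put $\eta_k=-2\langle Ax_{k+1},v_k\rangle$, $y_1=-\eta_1/\ell$ and $y_{k+1}=y_k+\alpha_k\eta_k$.

*Step 3: The inequalities.* By (4.5), $\eta_1=2\langle Ax_2,Ax_1\rangle=2K\xi^2/\lambda_1+O(1)$. Hence $0<\eta_1\le\|Ax_1\|^2$ and

$$y_2=\eta_1(\alpha_1-1/\ell)=Y+O(\varepsilon^3).$$

By (4.4), $0<\alpha_k\eta_k=O(t_kt_{k+1})$ for $2\le k<N$, while $\eta_N=0$. Thus $y_k=Y+O(\varepsilon)$ for all $k\ge2$. Moreover,

$$\psi_2=K^2\frac\xi{\lambda_1}\Big(\frac95(4-\xi)+O(\varepsilon)\Big),\qquad\psi_{k+1}=Kt_kt_{k+1}(\chi+O(\varepsilon))\quad(2\le k<N). \tag{4.6}$$

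Together with (4.4) and (4.5), this proves (a), (d) and the inequalities in (c), for all values of the unknowns.

*Step 4: The remaining equations.* If the recursion for $v_k$ in (b) holds, then

$$\eta_k-\beta_k\eta_{k-1}=2\|Ax_k\|^2-2\alpha_k\langle Av_k,v_k\rangle.$$

In that case the recursion for $\eta_k$ is equivalent to $G_k=1$, where

$$G_k=\frac{2\alpha_k\langle Av_k,v_k\rangle}{2\|Ax_k\|^2+\ell y_k}.$$

Let $P_k$ be the right-hand side of (4.2) divided by $\beta_k$. In view of (4.3), it remains to solve

$$\mathcal R:=(v_2+Ax_2-\beta_2v_1,\ G_2-1,\ P_2-1)=0,\qquad G_{k+1}/G_k=P_{k+1}=1\quad(2\le k\le N-1). \tag{4.7}$$

The numerator of $G_k$ is $2t_k^2(\xi^2+8+O(\varepsilon))/\alpha_k$. Its denominator is $Y+O(\varepsilon)$ for $k\ge3$. For $k=2$ it is $2\nu^2+Y+O(\varepsilon)$, where $2\nu^2+Y=4(\xi^2/\lambda_1+8)$. Also $\beta_2v_1=-(\xi\omega_1/\lambda_1,0)+O(\varepsilon^3)$. Substituting (4.4)–(4.6), we obtain

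$$\mathcal R=\Phi(\theta)+O(\varepsilon),\qquad G_{k+1}/G_k=\lambda_k\omega_k^2\,\gamma_k,\qquad P_{k+1}=\lambda_k^2\omega_k\,\gamma_k',$$

where

$$\gamma_2=\frac{2\nu^2+Y}Y+O(\varepsilon),\qquad\gamma_k=1+O(\varepsilon)\ \ (k\ge3),\qquad\gamma_k'=\frac\chi{\nu^2}+O(\varepsilon).$$

The quantities $\mathcal R$, $\gamma_k$ and $\gamma_k'$ are continuous functions of the unknowns. At $\theta^0$, the leading terms of $\gamma_2$ and $\gamma_k'$ are $34/9$ and $1/125$. By the choice of $V$, there is $\varepsilon_0$, independent of $N$, such that $\varepsilon\le\varepsilon_0$ implies $\gamma_k,\gamma_k'\in[1/M,M]$ and $\Phi(\theta)-\mathcal R\in\Phi(V)$. Therefore

$$\theta\mapsto\Phi^{-1}\big(\Phi(\theta)-\mathcal R\big),\qquad\lambda_k\mapsto\big(\gamma_k/\gamma_k'^{\,2}\big)^{1/3},\qquad\omega_k\mapsto\big(\gamma_k'/\gamma_k^2\big)^{1/3}$$

is a continuous self-map of the compact convex set $V\times[1/M,M]^{2(N-2)}$. It has a fixed point, and every fixed point solves (4.7). ∎

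*Proof of Theorem 4.3.* Fix $\varepsilon\le\varepsilon_0$. Given $\rho$ and $\sigma$, choose $q$ and $N\ge3$ with

$$0<2q<\min\{\sigma,1-2\rho\},\qquad2^{3-N}<q.$$

Take the sequences of Lemma 4.5. For $W>0$, add a last coordinate by

$$w_1=W,\qquad\zeta_1=-2W,\qquad w_{k+1}=w_k+\alpha_k\zeta_k,\qquad\zeta_k=c(x_k)+\beta_k\zeta_{k-1}.$$

Write $\bar z_k=(x_k,y_k,w_k)$ and $\bar d_k=(v_k,\eta_k,\zeta_k)$.

As $W\to\infty$, we have $\zeta_k\to-\infty$ for $1\le k\le N$. Since $\alpha_1>1/2$, also $w_k\to-\infty$ for $2\le k\le N$. Fix $W$ so large that two conditions hold. First, the last coordinate of $\bar u(\bar z_k)$ is $-2W$ for $k=1$ and $c(x_k)$ for $2\le k\le N$. Second, $\bar\phi_3<\bar\phi_1$ at $(\bar z_k+\alpha\bar d_k,\bar d_k)$ for $0\le\alpha\le2\alpha_k$ and $k\le N$.

The middle coordinate of $\bar u(\bar z_k)$ is $-\ell y_k$, because $-\ell y_1=\eta_1\le\|Ax_1\|^2$ and $y_k>0$ for $k\ge2$. Thus $\bar d_1=\bar u(\bar z_1)$ and $\bar d_k=\bar u(\bar z_k)+\beta_k\bar d_{k-1}$. Lemma 4.5 gives two further facts.

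(i) For $k\le N$, the function $\alpha\mapsto\bar\phi(\bar z_k+\alpha\bar d_k,\bar d_k)$ is strictly increasing, since $v_k\neq0$. It vanishes at $\alpha_k$, where $\bar\phi_2=0$ and $\bar\phi_3<\bar\phi_1=-\eta_k/2\le0$.

(ii) For $2\le k\le N$, we have $\bar\phi(\bar z_{k-1},\bar u(\bar z_k))=\psi_k>0$. Indeed, $\bar\phi_3=\psi_k$ there, while $\bar\phi_1$ and $\bar\phi_2$ are negative by Lemma 4.5(c).

Now run WYL on (4.1) from $z_1^h=S_h\bar z_1$, taking exact steps for $k<N$. We claim that

$$S_h^{-1}z_k^h\to\bar z_k,\qquad S_h^{-1}d_k^h\to\bar d_k\qquad(h\downarrow0,\ 1\le k\le N).$$

For $k=1$ this is Lemma 4.4. Suppose it holds for some $k<N$. The strictly increasing functions $\alpha\mapsto h^{-2}\phi(z_k^h+\alpha d_k^h,d_k^h)$ converge to the function in (i). Hence $d_k^h$ is a descent direction for small $h$, and the exact step tends to $\alpha_k$. By (ii) and Lemma 4.4, there is no restart, and the WYL parameter tends to the value $\beta_{k+1}$ in (4.2). This proves the claim. The exact steps satisfy (2.1) by Lemma 2.3.

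At iteration $N$, take the step $(1+q)\alpha_N$. Recall that $\alpha_Nv_N=-x_N$ and $\eta_N=0$. The rescaled new point therefore tends to a point $z'$ with $x'=-qx_N\neq0$. With $T=\langle Ax_N,x_N\rangle/\alpha_N>0$, we have

$$\bar\phi(\bar z_N,\bar d_N)=-T,\qquad\bar\phi_1(z',\bar d_N)=qT,\qquad\bar\phi(z',\bar d_N)=2qT.$$

So, for small $h$, the direction $d_N^h$ is a descent direction and this step satisfies (2.1) by Lemma 2.3. Since $\bar\phi(\bar z_N,\bar u(z'))\ge q\|Ax_N\|^2>0$, there is again no restart, and the parameter tends to some $\beta'\ge q^2$. Using $\|Ax_N\|^2\le2\alpha_NT$, we conclude that

$$\lim_{h\downarrow0}h^{-2}\phi(z_{N+1}^h,d_{N+1}^h)\ge-q^2\|Ax_N\|^2+\beta'qT\ge q^2T(q-2\alpha_N)>0.$$

Hence $d_{N+1}^h$ is not a descent direction for small $h$. ∎

**Remark 4.6.** All inequalities along the run are strict, so the breakdown persists under small changes of the starting point and the steps. The run never restarts, so it also breaks down if rule (3.1) is removed. The construction takes place near the Pareto-optimal point $z=0$, and it needs one overshooting step. It shows what (2.1) fails to guarantee, and does not assert that a particular line search code will choose that step.

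## 5. Conclusion

The three Wei–Yao–Liu methods behave alike in scalar optimization, but not on strongly convex VOPs with Lipschitz gradients. WHS and WLS keep their descent guarantee up to exact tolerances of order $1/\kappa$. WYL has a safe tolerance when $\kappa<3$ or when there are two $C^2$ objectives, yet it has none on a fixed problem with three quadratic objectives. On this class, every infinite run that keeps descent converges R-linearly.

The analysis also suggests a repair. Replacing $\tau_k$ by $\min\{\tau_k,1\}$ changes nothing in the scalar case. By (3.3), it gives the SDC on every $C^1$ problem for WHS with $\sigma<1$ and for WLS with $\sigma<1/2$.

We have not computed $\varepsilon_0$ or optimized the exponent in Theorem 3.5. The smallest condition number at which WYL can have no safe tolerance remains to be determined.
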